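# Return Gaps of Multi-Agent Decision Trees Add in Quadrature: The Exact Rate in Leaves, Agents and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Extracting decision trees (DTs) from a multi-agent policy makes its decisions readable, at some cost in return. The existing guarantee for this cost is linear in the number of agents, involves a clustering error that is not bounded in terms of the tree size, and has no matching lower bound. We determine the worst-case cost for Dec-POMDPs in which each agent's sensor reads a local state with $r$ values. With $n$ agents, horizon $H$, and one $L$-leaf hyperplane tree per agent and step, the return gap is

$$\Theta_r\!\left(\min\left\{1,\ \sqrt{nH}\;L^{-2/(r-1)}\right\}\right).$$

The dynamics, rewards, observation spaces and oracle policy are otherwise unrestricted. A small constant gap therefore takes order $(nH)^{(r-1)/4}$ leaves, the square root of what standard quantization arguments give. The lower bound holds for all $L$-valued encoders, so trees are optimal up to a constant. The upper bound rests on two results. Hyperplane trees attain Dudley's rate for approximating convex functions, and a random $L$-leaf tree simulates any $r$-state sensor to Hellinger distance $O_r(L^{-2/(r-1)})$. For $r=2$, one fixed tree per agent serves every task and every step.

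## 1 Introduction

Policies learned by deep reinforcement learning are hard to inspect, and a common remedy is to distill them into small DTs [1, 2]. Anyone who does this for a team needs to know how large the trees must be, and how that size grows with the team and the task.

Chen et al. [3] posed this question for trees with a prescribed number $L$ of leaves. Their RGMDT method treats the leaves of a hyperplane tree as clusters of action-value vectors. They state a return gap of $O\big(\sqrt{\epsilon/(\log_2(L+1)-1)}\,nQ_{\max}\big)$, where $\epsilon$ is the average cosine distance within clusters. Two issues remain. (1) The quantity $\epsilon$ depends on the tree that was found, so the bound does not say what $L$ leaves can achieve. (2) The factor $n$ comes from converting one agent at a time and adding the losses. It was not known whether losses can really accumulate in this way.

We resolve both issues for sensors with finitely many local states. **The key idea** is to make the tree imitate the sensor. Each leaf holds a prototype observation, which is passed to the oracle in place of the true one. If the law of the prototype is close to that of the observation in Hellinger distance, the errors of different agents and steps add in quadrature.

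The difficulty is to get the full rate in this distance. Optimal quantization loses $\delta=L^{-2/(r-1)}$ in a single decision, and the usual inequalities turn this into a Hellinger distance of only $\sqrt\delta$. We show that Hellinger distance $O(\delta)$ is achievable, with no smoothness or positivity assumption on the sensor.

Our **contributions** are:

1. We find the worst-case return gap up to a constant depending only on $r$, jointly in $n$, $H$ and $L$ (Theorems 4.3 and 6.1).
2. We prove an optimal Hellinger simulation theorem for finite-state sensors (Theorem 4.2).
3. For binary local states, we attain the rate with one tree that depends only on the sensor (Theorem 4.4).
4. We show that a Lipschitz convex function on $[0,1]^d$ is within $\varepsilon$ of an affine function on each leaf of a hyperplane tree with $O(\varepsilon^{-d/2})$ leaves and logarithmic depth (Theorem 5.1).

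## 2 Related Work

**Tree policies.** VIPER [1] and MAVIPER [2] extract trees by imitation. Vos and Verwer [4] optimize trees of limited size for a given MDP. The view of leaves as clusters with a return guarantee comes from RGMDT [3] and its predecessor on discrete communication [5]. Those two papers use average reward and do not assume finite-state sensors, so their bounds are not formally comparable with ours. Our proofs do not use them.

**Quantizing observations.** Kartowsky and Tal [6] showed that $L$ output levels lose $O(L^{-2/(r-1)})$ mutual information on a channel with $r$ inputs, matching a lower bound of Tal [7]. Multiplicative guarantees for mutual information and for divergences between hypotheses appear in [8, 9]. Observation quantization in POMDPs has been analyzed through total variation between observation kernels [10]. Comparing experiments by simulation goes back to Le Cam [11], and interpolation gives second-order accurate simulation when densities are smooth [12].

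Known tools give two bounds for our problem, both for unrestricted partitions.

| Argument | Return gap | Leaves for a small constant gap |
|---|---|---|
| Convex approximation [13, 14], one observation at a time | $nH\,L^{-2/(r-1)}$ | $(nH)^{(r-1)/2}$ |
| Information loss [6] and Pinsker's inequality | $\sqrt{nH}\,L^{-1/(r-1)}$ | $(nH)^{(r-1)/2}$ |
| This paper (trees, tight) | $\sqrt{nH}\,L^{-2/(r-1)}$ | $(nH)^{(r-1)/4}$ |

**Convex approximation.** The theorems of Dudley [13] and Bronshteyn and Ivanov [14] give $O(\varepsilon^{-d/2})$ affine pieces, but their cells need not be the leaves of a tree. Arya, da Fonseca and Mount [15] and Abdelkader and Mount [16] obtain search structures of optimal size from hierarchies of overlapping Macbeath regions. Those structures are directed acyclic graphs. We borrow their hierarchy, as well as the use of the Mahler volume [17] and Minty's coordinates [18]. Our addition is a bound on the fragmentation caused by turning the hierarchy into a tree.

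## 3 Preliminaries and Problem Formulation

A **Dec-POMDP** has $n$ agents, horizon $H$, a finite state space $S$, and finite action and observation spaces $A_j,\Omega_j$. Its initial distribution and transition kernel are arbitrary. The **return** is any $[0,1]$-valued function of $(s_1,\mathbf a_1,\dots,\mathbf a_H,s_{H+1})$, such as an average of rewards. Its expectation under a policy $\pi$ is $J(\pi)$. A policy is a possibly randomized rule, defined on all histories of joint observations and actions. It may be centralized or decentralized.

We assume **$r$-state sensors**, with $r\ge2$. Agent $j$ has a local state $\xi_j(s)\in[r]$. Given the current state and the past, the agents' observations are independent with laws $W_j(\cdot\mid\xi_j(s))$. Local states may be arbitrarily correlated across agents and over time. The **likelihood vector** of $o\in\Omega_j$ is

$$z_j(o)=\big(W_j(o\mid1),\dots,W_j(o\mid r)\big).$$

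We discard observations with $z_j(o)=0$.

A **DT** for agent $j$ is a binary tree whose internal nodes test inequalities $\langle w,z_j(o)\rangle\ge0$ and whose leaves hold prototypes in $\Omega_j$. It defines a map $T:\Omega_j\to\Omega_j$. Like cosine distance, these tests see only the direction of a vector. For $H=1$, the action-value vector of [3] is, up to a positive scalar, a linear image of $z_j(o)$. When that linear map is injective, our tests are hyperplane tests on the action-value vector.

Given trees $\mathcal T=(T_{j,t})$, the **tree policy** $\pi\circ\mathcal T$ runs $\pi$ on the prototypes $T_{j,t}(o_{j,t})$. It needs no communication or memory beyond that of $\pi$. In particular, if $\pi$ plays $a_{j,t}=\pi_{j,t}(o_{j,t})$, then $\pi_{j,t}\circ T_{j,t}$ is an ordinary decentralized DT with an action at each leaf.

The **worst-case return gap** is

$$\Gamma_r(n,H,L)=\sup\ \min_{\mathcal T}\ \big[J(\pi)-J(\pi\circ\mathcal T)\big].$$

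The supremum is over Dec-POMDPs and oracles $\pi$, and the minimum is over trees with at most $L$ leaves each.

We write $\operatorname{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. Thus $\operatorname{hel}^2/2$ is the cosine distance between $\sqrt p$ and $\sqrt q$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $r$, or on the dimension in geometric statements.

## 4 Theoretical Results and Methodology

We first relate the return to the sensors, then treat one sensor, and then treat the team. Full proofs are in Appendix A.

**Lemma 4.1 (Sensor Change Lemma).** *Replace each sensor $W_j$ by a sensor $\widetilde W_j$ with $\operatorname{hel}(W_j(\cdot\mid i),\widetilde W_j(\cdot\mid i))\le\alpha$ for all $i$. Then the expected return of every policy changes by at most $\alpha\sqrt{nH}$.*

This is the standard tensorization of Hellinger affinity. The main work lies in the next theorem.

**Theorem 4.2 (Simulation by trees).** *For every $r$-state sensor $W$ and every $L\ge1$, there is a random DT $T$ with at most $L$ leaves and depth $O(\log L)$ that has the following property. If $\widetilde W(\cdot\mid i)$ is the law of $T(o)$ for $o\sim W(\cdot\mid i)$ independent of $T$, then*

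$$\operatorname{hel}\big(W(\cdot\mid i),\widetilde W(\cdot\mid i)\big)\le C_r\,L^{-2/(r-1)}\qquad\text{for all }i\in[r].$$

**Proof Sketch.**

*Step 1: Dualizing.* A variational formula and the minimax theorem reduce the claim to one decision problem. In it, the tree may lose $O(\delta^2)$ plus the second moments of the payoffs involved.

*Step 2: Merging scales.* Payoffs of size $2^k\delta$ need accuracy only $4^k\delta^2$. A weighted sum combines the value functions of all these scales into one convex function.

*Step 3: Growing the tree.* Approximating that function to accuracy $\delta$ takes $O(\delta^{-(r-1)/2})$ leaves. Steps 2 and 3 are carried out in Section 5.

**Theorem 4.3 (Exact rate).** *For all $n,H,L\ge1$,*

$$c_r\min\{1,\sqrt{nH}\,L^{-2/(r-1)}\}\ \le\ \Gamma_r(n,H,L)\ \le\ \min\{1,C_r\sqrt{nH}\,L^{-2/(r-1)}\}.$$

*Moreover, the upper bound holds in expectation when the $T_{j,t}$ are drawn independently from a law that depends only on $W_j$ and $L$.*

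*Proof.* Draw the trees independently according to Theorem 4.2. Averaged over the trees, the states, prototypes and actions evolve exactly as under $\pi$ with sensors $\widetilde W_j$. Lemma 4.1 bounds $J(\pi)-\mathbb E J(\pi\circ\mathcal T)$, and some realization of $\mathcal T$ is at least as good as the average. The lower bound is Theorem 6.1. ∎

Consequently, for $\varepsilon<c_r$, the number of leaves that is necessary and sufficient to guarantee gap $\varepsilon$ is $\Theta_r\big((nH/\varepsilon^2)^{(r-1)/4}\big)$.

The trees in Theorem 4.3 may change with the step, as optimal finite-horizon policies do. For binary local states this is unnecessary.

**Theorem 4.4 (One tree for every task).** *For $r=2$, the splits in Theorem 4.2 can be deterministic, with a fixed distribution over prototypes at each leaf. Hence one tree per agent, depending only on its sensor and on $L$, gives gap $O(\sqrt{nH}/L^2)$ for every Dec-POMDP with these sensors and every oracle.*

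**Remark 4.5.** Channel coding is a special case. Every binary-input memoryless channel with finite output alphabet has one $L$-level quantizer that increases the optimal decoding error of every length-$N$ code by $O(\sqrt N/L^2)$.

## 5 Constructing Hyperplane Decision Trees

**Trees for convex functions.** For convex $f$, write

$$D^f_y(v)=f(y+v)+f(y-v)-2f(y)\ \ge 0.$$

If an affine function $\ell$ satisfies $\ell\le f$ and $\ell(y)=f(y)$, then $f(2y-x)\ge2f(y)-\ell(x)$. Therefore

$$f(x)-\ell(x)\le D^f_y(x-y).\tag{1}$$

**Theorem 5.1 (Dudley's rate for trees).** *Let $b_1,\dots,b_d,\varepsilon\in(0,1]$ and $X=\prod_i[0,b_i]$. Let $f:\mathbb R^d\to\mathbb R$ be convex and $b_i$-Lipschitz in coordinate $i$. There is a tree of affine tests on $X$, of depth $O(\log(2/\varepsilon))$ and with*

$$O\Big(\varepsilon^{-d/2}\min_i b_i+\varepsilon^{-(d-1)/2}\log^{d+1}(2/\varepsilon)\Big)$$

*leaves, such that each leaf has a point $y$ with $D^f_y(x-y)\le\varepsilon$ for all $x$ in that leaf. In particular, it has $O(\varepsilon^{-d/2})$ leaves.*

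**Proof Sketch.** At each accuracy $2^{-k}$, cover $X$ by polytopes on which $f$ is nearly affine. Grow the tree by cutting along their facets, from coarse to fine. A polytope crossed by cuts from the last $u$ levels breaks into $O(u^d)$ pieces. A single cut meets only $O(2^{u(d-1)/2})$ polytopes $u$ levels below it, because $f$ restricted to the cut is a convex function of $d-1$ variables. The total fragmentation is therefore summable.

By (1), this already gives a single deterministic tree with regret $O(L^{-2/d})$ at every state for any critic that is affine in $d$ bounded features with bounded coefficients.

**Trees with variance-dependent regret.** Theorem 4.2 needs a finer guarantee. Below, squares of vectors are taken coordinatewise.

**Lemma 5.2.** *Let $\mathcal A\subset[-1,1]^r$ be finite and nonempty, and let $0<\delta\le1/2$. There is a tree of homogeneous linear tests on $\mathbb R_+^r\setminus\{0\}$ with $O(\delta^{-(r-1)/2})$ leaves and depth $O(\log(1/\delta))$, in which each leaf has a label $g\in\mathcal A$ satisfying*

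$$2\langle z,h-g\rangle\le\langle z,h^2+g^2\rangle+4r\delta^2\|z\|_1\tag{2}$$

*for all $z$ in that leaf and all $h\in\mathcal A$.*

The additive error in (2) is of order $\delta^2$, although the tree has only the size needed for ordinary regret $\delta$.

## 6 Evaluation on a Worst-Case Task

We evaluate the upper bound against a class of schemes larger than trees. In an **$L$-label scheme**, each agent encodes its current observation as one of $L$ labels, and a central controller chooses the joint action from all the labels. The encoders and the controller may share randomness and may know everything that happened at earlier steps. Every tree policy is such a scheme.

**Theorem 6.1.** *For all $n,H,L\ge1$, there is a Dec-POMDP with $r$-state sensors and a deterministic, stationary, memoryless, decentralized policy $\pi^*$ such that every $L$-label scheme has expected return at most*

$$J(\pi^*)-c_r\min\{1,\sqrt{nH}\,L^{-2/(r-1)}\}.$$

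**Proof Sketch.** At each step, each agent observes a posterior spread over a grid, as in the hard channels of [7]. It reports a forecast and succeeds with a probability given by a quadratic scoring rule. Using only $L$ labels lowers this probability by order $L^{-2/(r-1)}$. The team is paid if its number of successes reaches a threshold, which amplifies the loss by $\sqrt{nH}$.

## 7 Conclusion and Future Works

For finite-state sensors, the worst-case cost of tree extraction has order $\sqrt{nH}\,L^{-2/(r-1)}$ until it saturates, and no other $L$-valued encoder improves this order. Several questions remain. For $r\ge3$, we do not know whether one time-independent tree per agent attains the rate. We have not optimized the constants in $r$ or analyzed the running time of the construction. Finally, our splits use likelihood vectors, so the sensor model must be known.

## Appendix A. Theoretical Proofs

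### A.1 Proof of Lemma 4.1

We may assume $\alpha\le1$. Let $P,\widetilde P$ be the two laws of the trajectory of states, observations and actions. Each is a product of kernels, and only the $nH$ observation kernels differ.

Evaluate $\rho=\sum\sqrt{P\widetilde P}$ by summing out the variables from last to first. A shared kernel contributes $1$, and an observation kernel contributes at least $1-\alpha^2/2$. Hence $\rho^2\ge(1-\alpha^2/2)^{2nH}\ge1-nH\alpha^2$. By Cauchy–Schwarz,

$$\operatorname{TV}(P,\widetilde P)\le\sqrt{1-\rho^2}\le\alpha\sqrt{nH}.$$

Since the return lies in $[0,1]$, the lemma follows. ∎

### A.2 Two geometric lemmas

Write $K^\circ$ for the polar of $K$. We use the following classical facts in $\mathbb R^q$ [19].

- A symmetric convex body $B$ has a linear image lying between the balls of radii $1$ and $\sqrt q$ (John). Consequently $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\gtrsim1$, and some polytope with $O(1)$ facets lies between $B$ and $2B$.
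- A compact convex set $K$ satisfies $\operatorname{vol}(K-K)\le4^q\operatorname{vol}K$ (Rogers–Shephard).

Let $F:\mathbb R^q\to\mathbb R$ be strongly convex. Define

$$B_\varepsilon(x)=\{v:D^F_x(v)\le\varepsilon\},$$

$$\partial_\varepsilon F(x)=\{p:F(x+v)\ge F(x)+\langle p,v\rangle-\varepsilon\ \text{ for all }v\}.$$

Each $B_\varepsilon(x)$ is a symmetric convex body, and it is unchanged when an affine function is added to $F$. By convexity, $B_\varepsilon(x)\subset B_{2\varepsilon}(x)\subset2B_\varepsilon(x)$.

**Lemma A.1.** *If $y\in x+\frac12B_\varepsilon(x)$, then $B_\varepsilon(x)\subset4B_\varepsilon(y)$ and $B_\varepsilon(y)\subset4B_\varepsilon(x)$.*

*Proof.* Subtract an affine function so that $F\ge F(x)=0$. Then $F\le\varepsilon$ on $x+B_\varepsilon(x)$, and both $F(y)$ and $F(2x-y)$ are at most $\varepsilon/2$.

If $v\in\frac12B_\varepsilon(x)$, then $D^F_y(v)\le2\varepsilon$, so $v/2\in B_\varepsilon(y)$.

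If $v\in B_\varepsilon(y)$, then $F(y+v)+F(y-v)\le2\varepsilon$. The point $x\pm v/2$ is the midpoint of $y\pm v$ and $2x-y$. Hence $D^F_x(v/2)\le3\varepsilon/2$, so $v/4\in B_\varepsilon(x)$. ∎

**Lemma A.2.** *For compact $K\subset\mathbb R^q$,*

$$\int_K\frac{dx}{\operatorname{vol}B_\varepsilon(x)}\ \lesssim\ \varepsilon^{-q/2}\operatorname{vol}\{x+p:x\in K,\ p\in\partial_\varepsilon F(x)\}.$$

*Proof.* We estimate the volume of $Z=\{(x,p):x\in K,\ p\in\partial_\varepsilon F(x)\}$ in two ways.

Fix $x$ and normalize so that $F\ge F(x)=0$. This only translates $\partial_\varepsilon F(x)$. Let $U=\{v:F(x+v)\le\varepsilon\}$ and take $p\in\varepsilon U^\circ$. If $v\in U$, then $\langle p,v\rangle\le\varepsilon$. Otherwise $v/t\in\partial U$ for some $t>1$, and $F(x+v)\ge t\varepsilon\ge\langle p,v\rangle$. Thus $\varepsilon U^\circ\subset\partial_\varepsilon F(x)$.

Since $U\cap-U\subset2B_\varepsilon(x)$, we have

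$$\tfrac12B_\varepsilon(x)^\circ\subset\operatorname{conv}(U^\circ\cup-U^\circ)\subset U^\circ-U^\circ.$$

The classical facts give $\operatorname{vol}\partial_\varepsilon F(x)\gtrsim\varepsilon^q/\operatorname{vol}B_\varepsilon(x)$. Hence

$$\operatorname{vol}Z\gtrsim\varepsilon^q\int_K\frac{dx}{\operatorname{vol}B_\varepsilon(x)}.$$

On the other hand, any two points of $Z$ satisfy $\langle x-x',p-p'\rangle\ge-2\varepsilon$. If $x+p=x'+p'$, this says $\|x-x'\|_2^2\le2\varepsilon$. Apply the volume-preserving map $(x,p)\mapsto(x,x+p)$ and integrate over $x$ first. Each fiber has volume $O(\varepsilon^{q/2})$, which proves the lemma. ∎

### A.3 Proof of Theorem 5.1

Let $F(x)=f(x)+\|x\|_2^2$, $m=\lceil\log_2(1/\varepsilon)\rceil$ and $\kappa=1/2000$. For $0\le k\le m$, write $B^k(x)=B_{2^{-k}}(x)$. This body lies in the ball of radius $2^{-k/2}$.

**Step 1: Nets.** Suppose that the bodies $y+\kappa B^k(y)$, for $y\in Y_k\subset X$, are disjoint. Put $e=2^{-k/2}$. These bodies lie in $K=X+[-e,e]^d$. By Lemma A.1, each contributes at least $(\kappa/4)^d$ to $\int_Kdx/\operatorname{vol}B^k(x)$.

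For $x\in K$ and $p\in\partial_{e^2}F(x)$, testing the definition with steps of length $e$ along coordinate $i$ gives $|p_i|\le4(b_i+e)$. Lemma A.2 yields

$$|Y_k|\lesssim\prod_i(1+b_i2^{k/2})\lesssim2^{k(d-1)/2}\big(1+2^{k/2}\min_ib_i\big).\tag{3}$$

Take $Y_k$ maximal. For any $x\in X$, the body $x+\kappa B^k(x)$ meets some $y+\kappa B^k(y)$ with $y\in Y_k$. Applying Lemma A.1 twice at a common point gives $B^k(x)\subset16B^k(y)$, so $x\in y+17\kappa B^k(y)$. Choose polytopes with $O(1)$ facets such that

$$y+17\kappa B^k(y)\subset P_k(y)\subset y+34\kappa B^k(y).$$

For each $k$, they cover $X$.

**Step 2: Bounded overlap.** We need three facts.

(a) *Any point $w$ lies in $y+\frac12B^k(y)$ for $O(1)$ points $y\in Y_k$.* For such $y$, the disjoint bodies $y+\kappa B^k(y)$ contain translates of $\frac\kappa4B^k(w)$ and lie in $w+4B^k(w)$. Compare volumes.

(b) *For $x\in Y_k$, there are $O(1)$ points $y\in Y_{k+1}$ such that $P_{k+1}(y)$ meets $P_k(x)$.* Call them the children of $x$. Lemma A.1 at a common point gives $\frac1{32}B^k(x)\subset B^{k+1}(y)\subset16B^k(x)$. Hence the disjoint bodies $y+\kappa B^{k+1}(y)$ lie in $x+594\kappa B^k(x)$. Compare volumes again.

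(c) *For $y\in Y_m$ and each $k\le m$, there are $O(1)$ points $x\in Y_k$ such that $P_k(x)$ meets $P_m(y)$.* At a common point $w$ we have $B^m(y)\subset4B^m(w)\subset4B^k(w)\subset16B^k(x)$. So $y\in x+578\kappa B^k(x)$, and (a) applies.

**Step 3: A cut meets few fine polytopes.** We claim that for $x\in Y_k$ and any hyperplane $\Pi$,

$$\#\{y\in Y_m:P_m(y)\cap P_k(x)\cap\Pi\ne\emptyset\}\lesssim2^{(m-k)(d-1)/2}.\tag{4}$$

For $d=1$, this follows from (a). Let $d\ge2$. Fix $w_0\in P_k(x)\cap\Pi$, and for each counted $y$ choose $w_y$ in the triple intersection. Set

$$E_y=\big(w_y+\kappa B^m(w_y)\big)\cap\Pi.$$

Since $E_y\subset y+38\kappa B^m(y)$, fact (a) shows that these sets have bounded overlap. Also $w_y-w_0\in272\kappa B^k(w_0)$ and $B^m(w_y)\subset16B^k(w_0)$. Hence every $E_y$ lies in $K=(w_0+\frac12B^k(w_0))\cap\Pi$.

Let $\Pi_0=\Pi-w_0$. By Lemma A.1, each $E_y$ contributes at least $(\kappa/4)^{d-1}$ to

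$$I=\int_K\frac{dw}{\operatorname{vol}_{d-1}(B^m(w)\cap\Pi_0)}.$$

It remains to bound $I$, which does not depend on the choice of affine coordinates on $\Pi$. Choose coordinates with $w_0=0$ and with $B=B^k(w_0)\cap\Pi_0$ between the balls of radii $1$ and $\sqrt{d-1}$.

Let $G$ be $2^kF|_\Pi$ minus a supporting affine function at $0$. Then $0\le G\le1$ on $B$. The bodies in the integral are those of $G$ at accuracy $\varepsilon'=2^{k-m}\le1$. For $w,v\in\frac12B$ and $p\in\partial_{\varepsilon'}G(w)$,

$$\langle p,v\rangle\le G(w+v)-G(w)+\varepsilon'\le2.$$

So $\|p\|_2\le4$, and Lemma A.2 gives $I\lesssim(\varepsilon')^{-(d-1)/2}$. This proves (4).

**Step 4: The tree.** A *facet test* asks whether a point lies in one of the closed halfspaces defining a polytope. We apply a test to a cell only if both outcomes occur in that cell.

First split $X$ by all facet tests of the $O(1)$ polytopes $P_0(y)$. Each resulting cell lies inside some $P_0(y)$. Choose one such $y$ as its *owner*.

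At stage $k=0,\dots,m-1$, split each cell with owner $x\in Y_k$ by all facet tests of the children of $x$. The children's polytopes cover the cell, and each new cell is contained in or disjoint from each of them. We can therefore give each new cell an owner in $Y_{k+1}$ whose polytope contains it.

By (b), the depth is $O(m+1)$. A leaf with owner $y\in Y_m$ lies in $y+B^m(y)$, so $D^f_y(x-y)\le D^F_y(x-y)\le\varepsilon$ on that leaf.

**Step 5: Counting leaves.** Say that $y\in Y_m$ is *crossed at stage $k$* if, for some $x\in Y_k$, a facet hyperplane of a child of $x$ meets $P_m(y)\cap P_k(x)$. Let $k(y)$ be the first such stage, or $m$ if there is none.

Two leaves owned by $y$ are separated by the test at their last common ancestor. Either this is one of the initial tests, or it was applied at some stage $k$ inside a cell with owner $x$. In the second case both leaves lie in the convex set $P_m(y)\cap P_k(x)$. The hyperplane of the test then meets that set, so $k\ge k(y)$.

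By (b) and (c), a family of $O(1+m-k(y))$ tests therefore distinguishes all leaves owned by $y$. A family of $M$ affine tests in $\mathbb R^d$ has $O(M^d)$ outcome patterns. So $y$ owns $O((1+m-k(y))^d)$ leaves.

By (b) and (4), at most $O(|Y_k|2^{(m-k)(d-1)/2})$ points $y$ have $k(y)=k$. With (3), the number of leaves is at most a constant times

$$2^{m(d-1)/2}\sum_{k=0}^m\big(1+2^{k/2}\min_ib_i\big)(1+m-k)^d\ \lesssim\ 2^{m(d-1)/2}(m+1)^{d+1}+2^{md/2}\min_ib_i.\qquad∎$$

### A.4 Proof of Lemma 5.2

Put $d=r-1$. Rounding down, we may assume that $\delta$ is a power of two.

**Boxes.** Use $r-1$ comparisons to find a largest coordinate of $z$. This creates $O(1)$ branches. Consider one in which $z_r$ is largest. By homogeneity take $z=(x,1)$ with $x\in[0,1]^d$. Affine tests in $x$ are homogeneous tests in $z$.

Next determine, for each $i\le d$, whether $x_i\le\delta^2$ or $x_i\in(t_i/2,t_i]$ with $t_i\in\{1,\frac12,\dots,2\delta^2\}$. This creates $O(\log^d(1/\delta))$ boxes. Fix a box, let $I$ be the set of coordinates of the second kind, and put

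$$\ell_h(x)=h_r+\sum_{i\in I}x_ih_i.$$

Then

$$2\langle z,h-g\rangle\le2\big(\ell_h(x)-\ell_g(x)\big)+4(r-1)\delta^2.\tag{5}$$

If $I$ is empty, use one leaf, labeled by a maximizer of $h_r$. Assume from now on that $I$ is nonempty.

**One convex function for all scales.** Let $k(h)$ be the least integer $k\ge0$ with $\max_{i\in I}\sqrt{t_i}\,|h_i|\le2^k\delta$. On $\mathbb R^I$ define

$$f_k=\max_{h\in\mathcal A:\,k(h)\le k}\ell_h,\qquad f=\frac1{2\delta}\sum_{k\ge0}4^{-k}f_k,$$

with $f_k=0$ if no $h$ qualifies. The function $f_k$ is $2^k\delta t_i^{-1/2}$-Lipschitz in $x_i$. So $f$ is convex and $t_i^{-1/2}$-Lipschitz in $x_i$.

Substitute $x_i=t_i^{3/4}u_i$. The interval $[0,t_i]$ becomes $[0,t_i^{1/4}]$, and the Lipschitz constant becomes $t_i^{1/4}$. Apply Theorem 5.1 with $b_i=t_i^{1/4}$ and $\varepsilon=\delta/32$. Second differences are nonnegative and additive in the function. Hence each leaf has a point $y$ with

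$$D^{f_k}_y(x-y)\le4^k\delta^2/16\qquad\text{for all }k\text{ and all }x\text{ in the leaf}.\tag{6}$$

**Labels.** Label the leaf by a vector $g\in\mathcal A$ that maximizes $\ell_g(y)$. Given $h\in\mathcal A$, let $k=\max\{k(g),k(h)\}$. Then $\ell_g,\ell_h\le f_k$ and $\ell_g(y)=f_k(y)$. By (1) and (6),

$$2\big(\ell_h(x)-\ell_g(x)\big)\le4^k\delta^2/8.$$

If $k=0$, the right side is at most $\delta^2$. If $k\ge1$, some $i\in I$ has $t_i\max\{h_i^2,g_i^2\}>4^{k-1}\delta^2$. Since $x_i>t_i/2$, the right side is then at most $\langle z,h^2+g^2\rangle$. Together with (5) and $\|z\|_1\ge1$, this proves (2).

**Size.** A box with $|I|<d$ has $O(\delta^{-(d-1)/2})$ leaves. These boxes, together with the second term of Theorem 5.1 for the others, contribute

$$O\big(\delta^{-(d-1)/2}\log^{2d+1}(1/\delta)\big)=O(\delta^{-d/2})$$

leaves. The remaining terms sum to at most a constant times

$$\delta^{-d/2}\sum_{t_1,\dots,t_d}\min_it_i^{1/4}\ \le\ \delta^{-d/2}\prod_{i=1}^d\sum_{t_i}t_i^{1/(4d)}\ \lesssim\ \delta^{-d/2}.$$

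Each part of the construction has depth $O(\log(1/\delta))$. ∎

### A.5 Proof of Theorem 4.2

Write $W_i=W(\cdot\mid i)$. Choose $\delta=CL^{-2/(r-1)}$, with $C$ large enough that the trees of Lemma 5.2 have at most $L$ leaves. If $\delta>1/2$, a single leaf proves the theorem after enlarging $C_r$.

Otherwise, consider the finitely many maps $\Omega\to\Omega$ computed by DTs within the size and depth bounds of Lemma 5.2. Let $\theta$ be a distribution over these maps, and let $\widetilde W$ be the induced sensor. For $h:\Omega\to[-1,1]^r$, put

$$\Phi(\theta,h)=\sum_{i,o}\Big[2\big(W_i(o)-\widetilde W_i(o)\big)h_i(o)-\big(W_i(o)+\widetilde W_i(o)\big)h_i(o)^2\Big].$$

The maximum over $h$ is attained at $h_i=(W_i-\widetilde W_i)/(W_i+\widetilde W_i)$, with $0/0=0$. Thus

$$\max_h\Phi(\theta,h)=\sum_{i,o}\frac{(W_i(o)-\widetilde W_i(o))^2}{W_i(o)+\widetilde W_i(o)}\ \ge\ \sum_i\operatorname{hel}^2(W_i,\widetilde W_i).\tag{7}$$

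The function $\Phi$ is continuous, affine in $\theta$ and concave in $h$, and both domains are compact and convex. The minimax theorem gives $\min_\theta\max_h\Phi=\max_h\min_T\Phi(T,h)$. For a single tree,

$$\Phi(T,h)=\sum_o\big\langle z(o),\ 2h(o)-2h(To)-h(o)^2-h(To)^2\big\rangle.\tag{8}$$

Given $h$, apply Lemma 5.2 to $\mathcal A=\{h(o):o\in\Omega\}$. At a leaf labeled $g$, choose a prototype $o'$ with $h(o')=g$. Since $\sum_o\|z(o)\|_1=r$, inequality (2) gives $\Phi(T,h)\le4r^2\delta^2$. By (7), some $\theta$ satisfies $\operatorname{hel}(W_i,\widetilde W_i)\le2r\delta$ for all $i$. ∎

### A.6 Proof of Theorem 4.4

Let $\mu=(W_1+W_2)/2$ and $x(o)=W_1(o)/(2\mu(o))$, so that $z(o)=2\mu(o)\,(x(o),1-x(o))$. We also view $\mu$ as a measure on the finite ordered set of values of $x$. Intervals below are intervals of this set. Put

$$\bar x=\min\{x,1-x\},\qquad\nu=\bar x\,\mu,\qquad\omega(x)=\min\{\nu[0,x],\nu[x,1]\}.$$

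**The partition.** Fix a power of two $K\ge2$. Divide $[0,1]$ into the classes $[0,K^{-4}]$ and $(t/2,t]$ for $t=1,\frac12,\dots,2K^{-4}$. Group the values $x$ according to four criteria:

- whether $x\le1/2$;
- whether $\nu[0,x]\le\nu[x,1]$;
- the class of $\bar x$;
- the class of $\omega(x)$.

This gives $O(\log^2K)$ blocks, each of which is an interval. If $\omega\le u$ on a block $B$, then $\nu(B)\le u$. If $\bar x\in(t/2,t]$ on $B$, then $\operatorname{diam}B\le t/2<\bar x$, so $\mu(B)\operatorname{diam}B\le\min\{t,\nu(B)\}$.

If either class is $[0,K^{-4}]$, keep $B$ as one cell. It satisfies $\mu(B)\operatorname{diam}B\le K^{-4}$.

Otherwise, let the classes of $\bar x$ and $\omega$ be $(t/2,t]$ and $(u/2,u]$, and put $k=\lceil K(tu)^{1/16}\rceil$. Cut $B$ into $k$ parts of equal length, and also isolate its $k$-quantiles under $\mu$ as singletons. This gives $O(k)$ cells $C$, each satisfying

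$$\mu(C)\operatorname{diam}C\le\min\{t,u\}/k^2\le t^{1/4}u^{3/4}/k^2.\tag{9}$$

There are $O(K+\log^2K)=O(K)$ cells in total. They are the leaves of a balanced tree of thresholds on $x$.

**The prototypes.** Apply the minimax argument of A.5 to assignments of prototypes to these fixed leaves. A mixture of assignments acts only through its marginal at each leaf. It therefore suffices, for each $h$, to find an assignment with $\Phi\lesssim K^{-4}$.

For $a\in\Omega$, define the affine functions

$$q_a(x)=xh_1(a)^2+(1-x)h_2(a)^2,\qquad\lambda_a(x)=2xh_1(a)+2(1-x)h_2(a)-q_a(x).$$

The slope $\sigma_a$ of $\lambda_a$ satisfies $|\sigma_a|\le3|h_1(a)|+3|h_2(a)|\le6$. Hence $q_a(x)\ge\bar x\sigma_a^2/18$.

Let $a(x)$ maximize $\lambda_a(x)$. The slope $\sigma(x)=\sigma_{a(x)}$ is nondecreasing in $x$. In each cell $C$, choose $y\in C$ maximizing $|\sigma(y)|$, and use the prototype $a(y)$. For $o$ with $x=x(o)\in C$, the summand in (8) is

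$$2\mu(o)\big[\lambda_o(x)-\lambda_{a(y)}(x)-2q_{a(y)}(x)\big]\le2\mu(o)\big[(x-y)(\sigma(x)-\sigma(y))-\bar x\sigma(x)^2/9\big].$$

Write $V=\int\sigma^2d\nu$ and $\operatorname{osc}_C\sigma=\max_C\sigma-\min_C\sigma$. Then

$$\Phi\le2\sum_C\mu(C)\operatorname{diam}(C)\operatorname{osc}_C\sigma-\tfrac29V.$$

The oscillations sum to at most $12$, so the blocks kept as single cells contribute $O(K^{-4})$.

Monotonicity of $\sigma$ gives $\omega(x)\sigma(x)^2\le V$. In a block with classes $t,u$, the oscillations therefore sum to at most $2\sqrt{2V/u}$. By (9), that block contributes $O((tu)^{1/8}K^{-2}\sqrt V)$. Summing the geometric series gives

$$\Phi\le O\big(K^{-4}+K^{-2}\sqrt V\big)-\tfrac29V\lesssim K^{-4}.$$

Take $K$ to be a power of two comparable to a small constant times $L$. For bounded $L$, use one leaf. This gives Hellinger distance $O(L^{-2})$. Drawing prototypes independently at each visit to a leaf, Lemma 4.1 gives the return gap. ∎

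### A.7 Proof of Theorem 6.1

**The sensor.** Let $d=r-1$ and $m=\lceil L^{1/d}\rceil$. Let $\Omega$ consist of the probability vectors

$$x=\frac1r\mathbf 1+\frac1{mr^2}\Big(u_1,\dots,u_d,-\sum_iu_i\Big),\qquad u\in\{-m,\dots,m\}^d.$$

There are at least $2L$ of them. They are $1/(mr^2)$-separated, and their mean is $\mathbf 1/r$. Give every agent the sensor $W(x\mid i)=rx_i/|\Omega|$. If the local state is uniform, the observation is uniform on $\Omega$ and the posterior given $x$ is $x$ itself.

**The task.** At each step, all local states are drawn afresh, independently and uniformly. Each agent chooses $a\in\Omega$. In local state $i$, it independently *succeeds* with probability

$$b(i,a)=\tfrac12+\tfrac14\big(2a_i-\|a\|_2^2\big)\in[\tfrac14,\tfrac34].$$

The global state also stores the number of successes so far. The return is $1$ if at least $\tau$ of the $N=nH$ trials succeed, and $0$ otherwise. We choose $\tau$ below.

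Given $x$, action $a$ succeeds with probability $\frac12+\frac14(\|x\|_2^2-\|x-a\|_2^2)$. Let $\pi^*$ play $a=x$. Its number of successes is $\operatorname{Bin}(N,v)$, where $v=\frac12+\frac14\mathbb E\|x\|_2^2\in[\frac12,\frac34]$.

**Loss in each trial.** Fix an $L$-label scheme and a step. Condition on the past and on the scheme's randomness. Then agent $j$'s label $l_j$ is a function of its observation $x_j$. Let $\beta_j(l)$ be its largest possible success probability given $l_j=l$.

The maximizing actions take at most $L$ values, so they differ from $x_j$ with probability at least $1/2$. Therefore

$$\mathbb E\beta_j(l_j)\le v-\eta,\qquad\text{where}\quad\eta=\frac1{8m^2r^4}\ge\frac{L^{-2/d}}{32r^4}.$$

Given all the labels, the joint action is fixed and the local states remain independent. So the successes are independent, with probabilities at most $\beta_j(l_j)$. The labels are themselves independent. Hence the number of successes in this step is stochastically dominated by $\operatorname{Bin}(n,v-\eta)$, whatever the past. By induction over the steps, the total is dominated by $\operatorname{Bin}(N,v-\eta)$.

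**Amplification.** Choose $\tau=1+\lfloor(N-1)v\rfloor$. For $p\in[\frac14,\frac34]$ with $|p-v|\le N^{-1/2}$, Stirling's formula gives

$$\frac{d}{dp}\Pr[\operatorname{Bin}(N,p)\ge\tau]=N\Pr[\operatorname{Bin}(N-1,p)=\tau-1]\ge c\sqrt N,$$

with an absolute constant $c>0$. Integrating from $v-\min\{\eta,N^{-1/2}\}$ to $v$ shows that the return gap is at least $c\min\{1,\eta\sqrt N\}$. ∎
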